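# On the Limits of Inductively Learning Partially Guarded Clauses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Draghici, Gottlob and Lanzinger proved that deciding whether a $k$-guarded clause fits given examples is NP-complete, and tractable when the positive examples are straight. We determine how far guardedness can be relaxed in both theorems. We allow variables outside the $k$ guards, provided that their co-occurrence graph lies in a fixed minor-closed class $\mathcal K$. The problem remains NP-complete if $\mathcal K$ excludes a path. For every other class it is PSPACE-complete, EXPTIME-complete, coNEXPTIME-complete or undecidable. For straight positive examples, we identify a replication property of $\mathcal K$ that yields a polynomial-time algorithm. Under the Exponential Time Hypothesis, no class without this property admits one.

## 1 Introduction

A system that learns rules from data must fix the language in which the rules are written. A small language misses useful rules, and a large one makes the search infeasible. In inductive logic programming (ILP), this trade-off is measured by the *consistency problem*: does some clause of the language subsume every positive example and no negative example?

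Draghici, Gottlob and Lanzinger [8] studied $k$-guarded clauses, in which $k$ literals together contain all variables. They proved that consistency is NP-complete for this language. They also gave a polynomial-time algorithm for the case where the positive examples are *straight*, meaning that none of them repeats a signed relation name.

Guardedness leaves no room for variables outside the guards. We ask which patterns of such variables can be admitted without losing these two results. We record the pattern in the *residual graph*, which joins two unguarded variables when they occur in a common literal.

**Example 1.** Consider the rule
$$\mathsf{Approve}(x,y)\leftarrow \mathsf{Order}(x,y,z),\ \mathsf{Stocks}(u,z),\ \mathsf{Near}(u,v),\ \mathsf{LivesAt}(x,v).$$
With $\mathsf{Order}(x,y,z)$ as the guard, the residual graph is the edge $uv$. If a rule has many independent conditions of this kind, its residual graph is a matching. No fixed number of guards covers all such rules, but our results show that both theorems of [8] still hold for them.

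**Related Work.** Consistency for Horn clauses with an explicit size bound is $\Sigma_2^P$-complete [10]. For unrestricted clauses it is the fitting problem for Boolean conjunctive queries, which is coNEXPTIME-complete [3, 4, 24]. Apart from [8], the closest work is by Barceló and Romero [1]. They proved EXPTIME-completeness for queries of treewidth at most $w$, and their pebble-game test runs in polynomial time when the product of the positive examples is small. That test concerns the full class of treewidth at most $w$. We will see that its subclasses can be harder. Excluded paths and trees also appear as thresholds in the classification of query evaluation by Chen and Müller [6].

Our lower bounds use the colourings and restricted dualities of Nešetřil and Ossona de Mendez [18], which Madelaine extended to edge-coloured patterns [16]. The use of planar diagrams to test whether a central involution is trivial comes from Slofstra [23]. His work underlies undecidability results for counting homomorphisms from planar graphs [2, 17].

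**Our Contributions.** Fix a number $k$ of guards and a minor-closed class $\mathcal K$ of permitted residual graphs. The setting of [8] is the case where $\mathcal K$ contains only the graph without vertices.

1. We determine the complexity of consistency for every $k$ and $\mathcal K$ (Theorem 10). Unless $\mathrm{NP}=\mathrm{PSPACE}$, the problem is in NP exactly when $\mathcal K$ excludes a path.
2. We introduce *tame* classes, whose graphs can be cut into bounded parts that may be replicated without leaving the class. For every tame class, consistency with straight positive examples is tractable (Theorem 13).
3. We prove that, under the Exponential Time Hypothesis, tameness is also necessary for tractability (Theorem 16).

The second boundary is not monotone. For straight positive examples, tractable and intractable classes alternate along the chain
$$\text{matchings}\subset\text{linear forests}\subset\text{forests}\subset\text{outerplanar}\subset\text{treewidth}\le2\subset\text{planar}.$$

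**Structure.** Section 2 fixes notation. Section 3 treats arbitrary examples, and Section 4 treats straight positive examples. Section 5 lists open questions. The longer proofs are in the appendix.

## 2 Preliminaries

**Clauses.** A clause is a finite set of function-free literals. We treat the positive and negative forms of a relation name as different *symbols*. A clause is *straight* if no symbol occurs in it twice. We write $H\vdash E$ if $H\theta\subseteq E$ for some substitution $\theta$.

As in [8], examples are ground, hypotheses have only variables as arguments, and there is no background knowledge. An *instance* consists of nonempty finite sets $Ex^+$ and $Ex^-$ of examples. Arities are not bounded. A *solution* is a hypothesis that subsumes all of $Ex^+$ and none of $Ex^-$. We write $n$ for the size of the instance and $\mathrm{dom}(E)$ for the set of constants of $E$, with a dummy constant added if there is none.

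The *product clause* $P$ has its terms in $\prod_{E\in Ex^+}\mathrm{dom}(E)$. It contains a literal if each projection of that literal belongs to the corresponding example. A hypothesis subsumes all of $Ex^+$ if and only if it subsumes $P$ (cf. [20]).

Throughout, $\mathcal K$ is a nonempty minor-closed class of finite simple graphs. It is *proper* if it omits some graph.

**Definition 1.** Given a set of literals of $H$, called *guards*, the *residual graph* has as vertices the variables of $H$ that occur in no guard. Two of them are adjacent if they occur in a common literal. We call $H$ *$(k,\mathcal K)$-guarded* if some set of at most $k$ guards gives a residual graph in $\mathcal K$.

The setting $\mathcal G(k,\mathcal K)$ asks whether an instance has a $(k,\mathcal K)$-guarded solution. The setting $\mathcal G^*(k,\mathcal K)$ is its restriction to straight positive examples. Both $k\ge0$ and $\mathcal K$ are fixed. We exclude the degenerate case where $k=0$ and no graph in $\mathcal K$ has a vertex.

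**Graphs.** In a rooted forest, each vertex counts as its own ancestor, and $C_v$ is the set of descendants of $v$. An *elimination forest* of $G$ is a rooted forest on $V(G)$ in which the ends of every edge of $G$ are comparable and every $C_v$ is connected in $G$. Depth-first search forests are examples.

**Proposition 1** ([21]). *The class $\mathcal K$ has finitely many excluded minors and is recognisable in polynomial time. It has bounded pathwidth if it excludes a tree, and bounded treewidth if it excludes a planar graph.*

A *boundaried graph* is a graph with a tuple of distinct vertices, its boundary. The sum $G\oplus G'$ is the disjoint union with the two boundaries identified position by position. We write $G^j$ for the sum of $j$ copies of $G$.

Two graphs $G,G'$ with boundaries of equal length have the same *type* if $G\oplus F\in\mathcal K\iff G'\oplus F\in\mathcal K$ for all $F$. Replacing a part attached along its boundary by one of the same type preserves the type of the whole. The type of $G$ is *idempotent* if it equals the type of $G^2$.

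**Proposition 2** ([7, 21]). *For every $b$ there is a $t$ such that the graphs with boundary length at most $b$ have at most $t$ types. For these graphs, $G^j$ and $G^t$ have the same type whenever $j\ge t$.*

The first statement is Courcelle's recognisability theorem. For the second, the sets $\{F: G^j\oplus F\in\mathcal K\}$ shrink as $j$ grows. Two consecutive sets among the first $t+1$ therefore coincide, and then so do all later ones.

**Proposition 3** ([18]). *If $\mathcal K$ is proper, then for every $p$ the graphs in $\mathcal K$ have vertex colourings with a bounded number of colours such that every connected subgraph using at most $p$ colours uses some colour exactly once.*

The *Exponential Time Hypothesis* (ETH) states that, for some $\delta>0$, 3-SAT on $N$ variables cannot be solved in time $O(2^{\delta N})$ [12].

## 3 NP-Completeness and Its Limits

We prove the lower bounds first and then match them with algorithms.

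### 3.1 Reductions from Satisfiability and Automata

In each of the following reductions, a no-instance has no solution of any shape. This makes them apply to all the required classes at once. The first adapts a construction going back to Haussler [11], see also [5]. The other two are standard encodings of automata.

**Theorem 4.** *Consistency for $\mathcal G(k,\mathcal K)$ is NP-hard. It is PSPACE-hard if $\mathcal K$ contains all paths, and EXPTIME-hard if $\mathcal K$ contains all trees.*

*Proof.* **NP.** Take a CNF formula, and a unary symbol $U_\ell$ for each propositional literal $\ell$. For each propositional variable $z$, create the positive example
$$\{U_\ell(a):\ell\ne z\}\cup\{U_\ell(b):\ell\ne\neg z\}.$$
The only negative example contains $U_\ell(c_j)$ whenever $\ell$ is absent from the $j$-th conjunct.

The true literals of a satisfying assignment give a solution with one variable. Conversely, all symbols are unary, so in any solution the literals on some single variable already fail to subsume the negative example. Their indices meet every conjunct and contain no complementary pair. Hence the formula is satisfiable.

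**PSPACE.** We reduce from nonemptiness of an intersection of finite automata [14]. Each automaton gives a positive example with $\mathsf{Start}(q)$ for its initial state, $\mathsf{End}(q)$ for its accepting states, and $R_\sigma(q,q')$ for its transitions. The negative example consists of $\mathsf{Start}(1)$, $\mathsf{End}(0)$ and all $R_\sigma(i,j)$ with $0\le i\le j\le1$.

A word accepted by all automata gives a solution whose graph is a path. Conversely, take a solution. Map a variable to $1$ if it is reachable along $R_\sigma$-literals from a $\mathsf{Start}$-variable, and to $0$ otherwise. This substitution must fail, so some $\mathsf{End}$-variable is reachable. All automata accept the word along that walk.

**EXPTIME.** We reduce from nonemptiness of an intersection of bottom-up automata on binary trees [22]. Each automaton gives a positive example whose constants are its transitions. It contains

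- $U_f(\tau)$ if $\tau$ reads the letter $f$;
- $\mathsf{Root}(\tau)$ if $\tau$ leads to an accepting state;
- $S_j(\tau,\tau')$, for $j=1,2$, if $\tau'$ leads to the $j$-th source state of $\tau$.

A tree $T$ gives a clause $H_T$ with one variable per node, describing its letters, root and children. This clause subsumes the example exactly when the automaton accepts $T$.

The negative example has the constants $b=(b_0,b_1,b_2)\in\{0,1\}^3$. It contains $U_f(b)$ if $f$ is nullary and $b_0=1$, or $f$ is binary and $b_0\ge b_1b_2$. It contains $S_j(b,b')$ if $b_j\ge b'_0$, and $\mathsf{Root}(b)$ if $b_0=0$. No $H_T$ subsumes it, since by induction every node would receive $b_0=1$.

Conversely, let $H$ be a solution. Inductively, call $x$ *derivable* if $U_f(x)\in H$ for a nullary $f$, or $U_f(x)\in H$ for a binary $f$ and $x$ has derivable $S_1$- and $S_2$-successors. Map $x$ to the triple that records whether $x$ is derivable and whether it has a derivable $S_1$- or $S_2$-successor, respectively. Only a $\mathsf{Root}$-literal can fail under this map, so some $\mathsf{Root}$-variable is derivable. Its derivation is a tree $T$ with $H_T\vdash H$. All automata accept $T$. ∎

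### 3.2 Reductions through Labelled Graphs

The remaining lower bounds, including that of Section 4, must exploit the restriction to $\mathcal K$. We phrase them in terms of *labelled graphs*, which are finite simple graphs with one label on each vertex and each edge. Homomorphisms preserve labels.

A *separator* for $(A;B_1,\dots,B_l)$ is a labelled graph, with underlying graph in $\mathcal K$, that maps homomorphically to $A$ but to no $B_j$.

**Lemma 5.** *The existence of a separator reduces in polynomial time to consistency for $\mathcal G^*(k,\mathcal K)$, with one positive example.*

**Lemma 6** ([16, 18]). *Let $\mathcal K$ be proper. Fix a finite set of labels and a finite set $\mathcal F$ of connected labelled graphs. There is a labelled graph $D$ such that no member of $\mathcal F$ maps to $D$, and every labelled graph in $\mathcal K$ to which no member of $\mathcal F$ maps has a homomorphism to $D$.*

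**Theorem 7.** *If $\mathcal K$ is proper and contains all planar graphs, then consistency is undecidable for $\mathcal G^*(k,\mathcal K)$, and hence for $\mathcal G(k,\mathcal K)$.*

Appendix A proves all three statements. For Theorem 7, we force a separator to contain a graph that leaves $\mathcal K$ as soon as two paths cross over one of its cycles. The structure spanning that cycle must then be planar, and it proves an equation in a finitely presented group.

### 3.3 Upper Bounds

Given at most $k$ guards with variable set $X$, let $\Theta$ be the set of pairs $(E,\theta)$ such that $E\in Ex^-$ and $\theta:X\to\mathrm{dom}(E)$ maps the guards into $E$. Then $|\Theta|\le n^{k+1}$. A clause with these guards subsumes no negative example exactly when no pair in $\Theta$ extends to a subsumption.

**Lemma 8.** *If $\mathcal K$ excludes a path, then consistency for $\mathcal G(k,\mathcal K)$ is in NP.*

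*Proof.* Suppose that $\mathcal K$ excludes the path on $d+1$ vertices, and let $H$ be $(k,\mathcal K)$-guarded. Add a common root above a depth-first search forest of the residual graph. The resulting tree has height at most $d$. The unguarded variables of a literal lie on one root path. Attach the literal to the lowest of them, or to the new root if there is none.

Fix an example $E$. Let $\eta$ assign constants to $X$ and to the variables on the root path of a node $v$. Say that $(v,\eta)$ *fails* if no extension of $\eta$ maps all literals attached in the subtree of $v$ into $E$. Different child subtrees share only assigned variables. Hence $(v,\eta)$ fails exactly when

- $\eta$ maps a literal attached to $v$ outside $E$, or
- $v$ has a child $u$ such that $(u,\eta[u\mapsto a])$ fails for every $a\in\mathrm{dom}(E)$.

This recursion has constant depth, so it decides subsumption in polynomial time. By induction, it also shows that a failure at a node of height $j$ is already caused by at most $n^j$ literals.

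If $H$ is a solution, keep its guards and, for each pair in $\Theta$, such a set of literals for the root. This gives a solution with at most $k+n^{k+d+1}$ literals. Its residual graph is a subgraph of the old one. We can guess this solution and verify it in polynomial time, using Proposition 1. ∎

For larger classes we describe solutions implicitly. Fix the guards and a substitution $\lambda$ that maps them into $P$. A *piece* consists of

- a boundaried graph whose vertices are new variables;
- an extension of $\lambda$ to these variables;
- a set of literals $L$ with $L\lambda\in P$, each using only variables from $X$ and from a clique of the graph.

The *relation* of a piece is the set of triples $(E,\theta,\beta)$ such that $(E,\theta)\in\Theta$, the map $\beta$ assigns constants of $E$ to the boundary, and $\theta\cup\beta$ extends to a substitution that maps the literals of the piece into $E$.

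A piece is *accepting* if its boundary and relation are empty and its graph lies in $\mathcal K$. A $(k,\mathcal K)$-guarded solution exists exactly when, for some choice of guards and $\lambda$, there is an accepting piece.

**Lemma 9.** *Consistency for $\mathcal G(k,\mathcal K)$ is in EXPTIME if $\mathcal K$ has bounded treewidth, and in PSPACE if $\mathcal K$ has bounded pathwidth.*

*Proof.* Let $w$ bound the width. The choices of guards and $\lambda$ can be enumerated in polynomial space, so fix one. Starting from the empty piece, consider four operations:

1. append a new isolated vertex, with a $\lambda$-value, to the boundary;
2. add a literal $L$ on $X$ and the boundary with $L\lambda\in P$, and make its boundary variables pairwise adjacent;
3. reorder the boundary, or remove a vertex from it while keeping that vertex in the graph;
4. take the sum of two pieces with the same $\lambda$-values on the boundary.

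Every clique lies in a bag of a tree decomposition. Hence every solution can be built by these operations with boundaries of length at most $w+1$. A path decomposition does not need operation 4.

The *profile* of a piece consists of its boundary $\lambda$-values, its type and its relation. It has polynomial size. The profile of the result of an operation is computable in polynomial time from the profiles of the arguments. For types this is a fixed finite table. For relations, the four operations add a free coordinate, filter, project and intersect, respectively.

We can therefore compute all obtainable profiles in exponential time. Without operation 4, we guess the operations one at a time and store only the current profile. Savitch's theorem then gives PSPACE. ∎

If $\mathcal K$ contains all graphs, every hypothesis is permitted, and the problem is coNEXPTIME-complete [4, Theorem 3.2]. Combining this with Proposition 1, Theorems 4 and 7, and Lemmas 8 and 9 gives our first main result.

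**Theorem 10.** *Consistency for $\mathcal G(k,\mathcal K)$ has the following complexity.*

| The class $\mathcal K$ | Complexity |
|---|---|
| excludes a path | NP-complete |
| contains all paths, excludes a tree | PSPACE-complete |
| contains all trees, excludes a planar graph | EXPTIME-complete |
| contains all planar graphs, excludes some graph | undecidable |
| contains all graphs | coNEXPTIME-complete |

## 4 The Tractability Boundary for Straight Positive Examples

When the positive examples are straight, $P$ has at most one literal per symbol and is computable in polynomial time. The remaining difficulty is to choose a $\lambda$-value for each variable. If a part of the hypothesis may be repeated without leaving $\mathcal K$, we can include one copy for each choice and avoid choosing at all. We show that this is the only source of tractability.

### 4.1 Tame Classes

Repeating a part of a graph over its neighbourhood is a familiar operation in the study of minor-closed classes, see e.g. [9]. We need a nested form of it.

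**Definition 2.** A *marked forest* of $G$ is an elimination forest with some non-root vertices marked. Its *blocks* are the components left after cutting each marked vertex from its parent.

The *$m$-th replication* has the vertices $(v,f)$, where $f$ assigns a number in $\{1,\dots,m\}$ to each marked ancestor of $v$. Vertices $(u,f)$ and $(v,g)$ are adjacent if $uv\in E(G)$ and $f,g$ agree wherever both are defined.

The class $\mathcal K$ is *tame* if it is proper and there is a constant $c$ such that every $G\in\mathcal K$ has a marked forest whose blocks have at most $c$ vertices and whose replications all lie in $\mathcal K$.

Let $N_v$ be the set of neighbours of $C_v$ outside $C_v$. These are ancestors of $v$, and we order them from the root. Since $C_v$ is connected,
$$\text{if $v$ is marked, the $m$-th replication has a $K_{|N_v|,m}$ minor.}\tag{1}$$

The following examples are verified in Appendix B.

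**Proposition 11.**

1. *Every class that excludes a path is tame.*
2. *For every $w$, the class of all graphs of treewidth at most $w$ is tame.*
3. *A class that contains all paths but excludes a tree is not tame.*
4. *A class that contains all cycles but excludes some $K_{2,j}$ is not tame.*

### 4.2 A Polynomial-Time Algorithm

Call a literal *reduced* if $\lambda$ is injective on its variables.

**Lemma 12.** *If there is a $(k,\mathcal K)$-guarded solution, then there is one, together with a substitution $\lambda$ into $P$, such that $\lambda$ is injective on $X$ and all literals are reduced.*

*Proof.* Take such a solution with the fewest variables, and any $\lambda$. Suppose that distinct variables $x,y$ have the same $\lambda$-value, and that they both lie in $X$ or occur in a common literal. Identify them. The new clause still subsumes $P$. It is a substitution instance of the old one, so it subsumes no negative example. The residual graph is unchanged, loses a vertex, or has an edge contracted. This contradicts minimality. ∎

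For straight positive examples, this leaves at most $(|P|+1)^k$ choices of guards and $\lambda$, up to renaming. Given $s$ further variables with $\lambda$-values, there are at most $2^s|P|$ reduced literals $L$ with $L\lambda\in P$. Indeed, $L$ is determined by $L\lambda$ and by which of the $s$ variables it uses.

Let $\mathcal K$ be tame with constant $c$. Choose $b$ with $K_{b,b}\notin\mathcal K$, take $t$ from Proposition 2, and put $s=b+ct^2$.

The algorithm keeps a table indexed by pairs $(\bar a,\kappa)$. Here $\bar a$ is a tuple of fewer than $b$ terms occurring in $P$, and $\kappa$ is an idempotent type. Each defined entry is the relation of some piece of type $\kappa$ with boundary $\lambda$-values $\bar a$. The piece itself is not stored.

An *assembly* is a piece formed as follows.

- Take a graph $Q$ on at most $s$ vertices, with $\lambda$-values occurring in $P$, and all reduced literals that it permits.
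- For any set of pairs $(\bar x,\kappa)$, where $\bar x$ is a tuple of distinct vertices of $Q$ and the entry $(\bar x\lambda,\kappa)$ is defined, attach along $\bar x$ a piece realising that entry.
- Choose a boundary of length less than $b$ in $Q$.

There are polynomially many such choices. The type of an assembly depends on a bounded amount of data. Its relation is computed from the table by trying at most $n^s$ assignments for each pair in $\Theta$.

> **Algorithm 1.** For each choice of guards and $\lambda$ allowed by Lemma 12:
>
> 1. Start with all entries undefined.
> 2. For each assembly, with graph $G$, boundary values $\bar a$ and relation $\rho$, let $\kappa$ be the type of $G^t$. Intersect the entry $(\bar a,\kappa)$ with $\rho$, or set it to $\rho$ if it is undefined.
> 3. Repeat step 2 until the table is stable.
> 4. Accept if some assembly is accepting.
>
> Reject if no choice accepts.

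**Theorem 13.** *If $\mathcal K$ is tame, then Algorithm 1 decides consistency for $\mathcal G^*(k,\mathcal K)$ in polynomial time.*

*Proof.* The table has polynomial size and defined entries only shrink, so the running time is polynomial.

An updated entry is realised by the sum of $t$ copies of the assembly and the old piece, if there is one. This sum has type $\kappa$, because $\kappa$ is idempotent. Thus the invariant of the table holds, and the algorithm is sound.

For completeness, take a solution $H$ as in Lemma 12, and the stable table for its guards. Let $G$ be its residual graph, with a marked forest as in Definition 2. By (1), $|N_v|<b$ whenever $v$ is marked or a root. For such a $v$, define the following.

- $H_v$ is the piece on $G[C_v\cup N_v]$, with boundary $N_v$, formed by the literals of $H$ that meet $C_v$.
- $G_v$ is the subgraph of the $t$-th replication induced by one copy of $v$, all vertices below that copy, and the corresponding copy of $N_v$, which is its boundary.
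- $\kappa_v$ is the type of $G_v^t$.

We claim that the entry $(N_v\lambda,\kappa_v)$ is defined and is contained in the relation of $H_v$. We argue from the leaves upwards. Let $Q$ be the subgraph induced by $N_v$ and the block of $v$. For each marked $u$ whose parent lies in this block, we have $N_u\subseteq V(Q)$. Attach the entry for $(N_u,\kappa_u)$, which exists by induction.

If several vertices $u$ give the same pair, we attach it once. By idempotence this does not affect the type. Hence the assembly with boundary $N_v$ has the type of $G_v$. Every literal of $H_v$ is permitted by $Q$ or belongs to one of the $H_u$. So the relation of the assembly is contained in that of $H_v$. Stability of the table proves the claim.

Finally, group the roots $v$ by the type of $G_v$. For each group with at least $t$ members, the sum of its graphs $G_v$ has type $\kappa_v$, and we use the corresponding entry with empty boundary. Fewer than $t^2$ roots remain. Their blocks form a graph $Q$ on at most $ct^2$ vertices, to which we attach entries as above.

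The resulting assembly, with empty boundary, has the type of the $t$-th replication of $G$. Its graph therefore lies in $\mathcal K$. Its relation is contained in that of $H$, which is empty. So the algorithm accepts. ∎

### 4.3 A Matching Lower Bound

Suppose now that $\mathcal K$ is not tame. We show that a hypothesis can then be forced to choose arbitrarily many values jointly, without the option of trying them in separate copies.

Fix a graph $F$ and numbers $q,r$. A *test* for a component $F'$ of $F$ is a triple $(i,C,Y)$, where $1\le i\le q$, the set $C\subseteq V(F')$ is connected, and $Y\subseteq C$ has $r$ elements. Given a homomorphism $\pi:G\to F$, we say that $x$ lies *over* $\pi(x)$. A *section* of $F'$ is a homomorphism $h:F'\to G$ with $\pi\circ h=\mathrm{id}$.

**Lemma 14.** *Let $\mathcal K$ be proper and not tame, and let $r\ge1$. There are $F\in\mathcal K$ and $q$ with the following property. For every $G\in\mathcal K$ and every homomorphism $\pi:G\to F$, there are a component $F'$ of $F$ and sets $V_\tau\subseteq V(G)$, one for each test $\tau$ for $F'$, such that*

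*(a) the image of every section of $F'$ lies in some $V_\tau$;*

*(b) for $\tau=(i,C,Y)$, every component of $G[V_\tau\cap\pi^{-1}(C)]$ has at most one vertex over each $y\in Y$.*

The proof is in Appendix B. In the reduction, we split a truth assignment into $r$ parts, as is usual in lower bounds of this kind [19]. We do not know in advance which set $Y$ the lemma will provide. We therefore spread the assignment over $F$ with a Reed–Solomon code, so that any $r$ vertices determine it.

**Theorem 15.** *Let $\mathcal K$ be proper and not tame. If consistency for $\mathcal G^*(k,\mathcal K)$ is in PTIME, then ETH fails.*

*Proof.* Fix $r$, and take $F$ and $q$ from Lemma 14. Let $\varphi$ be a 3-CNF formula with $N$ variables and $O(N^3)$ conjuncts. After padding, we may assume that $N=rd$ and $2^d\ge|V(F)|$.

**Certificates.** Let $\mathbb F$ be the field with $2^d$ elements, and choose distinct points $\xi_u\in\mathbb F$ for $u\in V(F)$. Identify truth assignments, $\mathbb F_2$-linearly, with the polynomials over $\mathbb F$ of degree less than $r$.

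Let $Y\subseteq V(F)$ have $r$ elements. By interpolation at the points $\xi_y$, a tuple $(a_y)_{y\in Y}$ determines an assignment. The value of a propositional variable $z$ in it is
$$\sum_{y\in Y}\ell_{Y,y,z}(a_y)$$
for certain $\mathbb F_2$-linear maps $\ell_{Y,y,z}:\mathbb F\to\mathbb F_2$.

A *$Y$-certificate* consists of a conjunct of $\varphi$ and bits $\gamma_{y,z}$, for $y\in Y$ and $z$ in the conjunct, such that the values $\sum_y\gamma_{y,z}$ falsify the conjunct. It *matches $a$ at $y$* if $\gamma_{y,z}=\ell_{Y,y,z}(a)$ for all these $z$. There are $O(2^{3r}N^3)$ certificates. The assignment determined by $(a_y)$ falsifies $\varphi$ exactly when some $Y$-certificate matches $a_y$ at every $y\in Y$.

**The instance.** The graph $A$ has vertex set $V(F)\times\mathbb F$, and each vertex is its own label. We join $(u,a)$ and $(v,a')$ if $uv\in E(F)$. All edges in this proof have the same label.

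For each component $F'$ of $F$, apply Lemma 6 with vertex labels $(u,\Sigma)$, where $u\in V(F)$ and $\Sigma$ is a set of tests for $F'$. Forbid every labelling $u\mapsto(u,\Sigma_u)$ of $F'$ with $\bigcap_u\Sigma_u=\emptyset$. The resulting graph $D_{F'}$ does not depend on $\varphi$.

A vertex of $B_{F'}$ consists of

- a vertex of $D_{F'}$, say with label $(u,\Sigma)$;
- an element $a\in\mathbb F$;
- for each $\tau=(i,C,Y)\in\Sigma$ with $u\in C$, a $Y$-certificate, which must match $a$ at $u$ if $u\in Y$.

Its label is $(u,a)$. Two vertices are adjacent if their $D_{F'}$-vertices are adjacent and their certificates agree for every test for which both carry one.

We claim that $(A;(B_{F'})_{F'})$ has a separator exactly when $\varphi$ is satisfiable.

**Satisfiable formulas.** Let the polynomial $p$ represent a satisfying assignment. Label each vertex $u$ of $F$ by $(u,p(\xi_u))$. This graph lies in $\mathcal K$ and maps to $A$.

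Suppose that it maps to some $B_{F'}$. No forbidden graph maps to $D_{F'}$, so the images of the vertices of $F'$ share a test $(i,C,Y)$. Since $C$ is connected, all vertices of $C$ receive the same certificate for this test. That certificate matches $p(\xi_y)$ at every $y\in Y$. Hence $p$ falsifies $\varphi$, a contradiction. So the labelled graph is a separator.

**Unsatisfiable formulas.** Let $G\in\mathcal K$ map to $A$, and write $(\pi(x),a(x))$ for the label of $x$. Take $F'$ and the sets $V_\tau$ from Lemma 14. If we relabel $x$ by $(\pi(x),\{\tau:x\in V_\tau\})$, then by (a) no forbidden graph maps to $G$. This gives a homomorphism to $D_{F'}$.

Consider a test $\tau=(i,C,Y)$ and a component $Z$ of $G[V_\tau\cap\pi^{-1}(C)]$. For $y\in Y$, put $a_y=a(x)$ if $x\in Z$ lies over $y$, and $a_y=0$ if there is no such $x$. This is well defined by (b). Since $\varphi$ is unsatisfiable, some $Y$-certificate matches all the $a_y$. Give this certificate to every vertex of $Z$.

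Together with the values $a(x)$, these choices extend the homomorphism to one from $G$ to $B_{F'}$. So $G$ is not a separator.

**Running time.** The number of tests and the graphs $D_{F'}$ depend only on $r$ and $\mathcal K$. Hence all the graphs have at most $2^dN^{O_r(1)}$ vertices. They can be built in time $2^{O(d)}N^{O_r(1)}$, where the constant in $O(d)$ is independent of $r$.

By Lemma 5, a polynomial-time algorithm for $\mathcal G^*(k,\mathcal K)$ would solve 3-SAT in time $2^{O(N/r)}N^{O_r(1)}$. Since $r$ is arbitrary, this contradicts ETH. ∎

If $\mathcal K$ contains all graphs, then $(A;K_3)$ has a separator exactly when $A$ is not 3-colourable. By Lemma 5, the problem is then coNP-hard. With Theorems 13 and 15, we obtain our second main result.

**Theorem 16.** *Assume ETH. Consistency for $\mathcal G^*(k,\mathcal K)$ is in PTIME if and only if $\mathcal K$ is tame.*

## 5 Conclusion & Outlook

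We have located the limits of both theorems of [8] among the minor-closed relaxations of guardedness. NP-completeness extends to the classes that exclude a path. Tractability for straight positive examples extends to the tame classes. Neither boundary depends on the number of guards.

The lower bound in Theorem 15 rests on ETH, and we do not determine the exact complexity of $\mathcal G^*(k,\mathcal K)$ for classes of bounded treewidth that are not tame. Are they all NP-hard? We also leave open whether tameness can be decided from a list of excluded minors.

## A Full Proofs for Section 3

*Proof of Lemma 5.* Write each labelled graph as a clause, with a unary literal for each vertex and two binary literals for each edge, using the labels as symbols. Take $A$ as the positive example and the $B_j$ as the negative examples.

First let $k=0$. Every separator is a solution. Conversely, take a $(0,\mathcal K)$-guarded solution and a substitution into $A$. Label the vertices and edges of its residual graph as their images are labelled. Viewed as a clause, this graph contains the solution, so it is a separator.

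To make $A$ straight, replace the symbol $Q$ of each literal $L\in A$ by a new symbol $Q_L$. In the negative examples, replace each $Q(\bar b)$ by all the literals $Q_L(\bar b)$. Erasing subscripts turns a new solution into an old one. Conversely, an old solution becomes a new one when we subscript each literal by its image in $A$. Neither step changes the residual graph.

If $\mathcal K$ contains all graphs, guards make no difference. Otherwise choose $l$ with $K_l\notin\mathcal K$, and new $l$-ary symbols $Z_1,\dots,Z_k$. Add to the positive example one $Z_i$-literal for each $i$, all on distinct fresh constants. Add the literals $Z_i(e,\dots,e)$ to every negative example. Finally, for each $i$, add a negative example containing $Q(e,\dots,e)$ for every symbol $Q\ne Z_i$.

A $(k,\mathcal K)$-guarded solution must now contain a $Z_i$-literal for every $i$. The variables of this literal are distinct and occur only in $Z_i$-literals. They would form a $K_l$ in the residual graph unless some guard is a $Z_i$-literal. Hence all $k$ guards use the new symbols, and the literals with old symbols form a $(0,\mathcal K)$-guarded solution of the previous instance. Conversely, such a solution extends to the new instance by adding $k$ guards on fresh variables. ∎

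*Proof of Lemma 6.* We follow the method of [16, 18]. Let $p\ge2$ bound the number of vertices of the graphs in $\mathcal F$, and use Proposition 3 with a palette of at least $p$ colours.

A subgraph induced by $p$ colours has an elimination forest of depth at most $p$: repeatedly remove a uniquely coloured vertex from each component. If two trees, or two sibling subtrees, are isomorphic including their edges to ancestors, then deleting one gives a homomorphically equivalent graph. By induction on the depth, these labelled subgraphs therefore fall into finitely many classes under homomorphic equivalence. Fix a representative of each class.

Call a labelled graph $G\in\mathcal K$ *admissible* if no member of $\mathcal F$ maps to it. For each admissible $G$, fix a colouring. For each set $S$ of $p$ colours, fix a homomorphism $g_S$ from the subgraph induced by $S$ to its representative $U_S$. The *code* of a vertex $x$ consists of its colour and the pairs $(U_S,g_S(x))$ for all $S$ containing that colour.

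The vertices of $D$ are the finitely many codes that arise. Two codes are adjacent if they belong to adjacent vertices of an admissible graph. Adjacent codes with colours in $S$ have the same $U_S$, and their $S$-coordinates are adjacent in $U_S$. Hence $D$ has no loops and inherits well-defined labels. Every admissible graph maps to $D$.

Suppose that $Q\in\mathcal F$ maps to $D$, and let $S$ contain the colours in its image. Since $Q$ is connected, the $S$-coordinates map $Q$ to a single $U_S$. This $U_S$ maps to an admissible graph, a contradiction. ∎

*Proof of Theorem 7.* We reduce the word problem for groups to the existence of a separator. Lemma 5 then gives the theorem. We use three facts from [15]: some finitely presented group $\Gamma_0$ has an undecidable word problem, the base group embeds in an HNN extension, and a null-homotopic cycle bounds a van Kampen diagram.

We also use Jung's theorem [13]: for any four distinct vertices $x_1,\dots,x_4$ of a 4-connected nonplanar graph, there are disjoint paths from $x_1$ to $x_3$ and from $x_2$ to $x_4$.

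**The group.** Given a word $w$ over $\Gamma_0$, let $u$ be its commutator with a new generator $y$. Following the idea in [23], put
$$\Gamma=\langle\,\Gamma_0,y,z,J\mid J^2=1,\ J\text{ commutes with all generators},\ zuz^{-1}=uJ\,\rangle.$$
If $w=1$ in $\Gamma_0$, then $J=1$. Otherwise $u$ has infinite order in $\Gamma_0*\langle y\rangle$. In that case $\Gamma$ is the HNN extension of $(\Gamma_0*\langle y\rangle)\times\mathbb Z_2$ along the automorphism $u\mapsto uJ$, $J\mapsto J$ of $\langle u,J\rangle$, so $J\ne1$. It is therefore undecidable whether $J=1$.

**The frame.** Choose a connected graph outside $\mathcal K$ with the least possible crossing number $c$. Then $c\ge1$. In an optimal drawing, take a small disc around one crossing. Subdivide the two crossing edges where they meet its boundary, obtaining vertices $t_1,t_2,t_3,t_4$ in cyclic order. Delete $t_1t_3$ and $t_2t_4$, and add the cycle $C=t_1t_2t_3t_4$ along the boundary. The resulting connected graph $F$ has two properties.

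- (F1) $F+t_1t_3+t_2t_4\notin\mathcal K$.
- (F2) Filling the disc with a connected plane graph with outer cycle $C$ gives a graph in $\mathcal K$, since it has fewer than $c$ crossings.

Let $W$ be the square of the 8-cycle $t_1s_1t_2s_2t_3s_3t_4s_4$, where the $s_i$ are new. This is the square antiprism. It is 4-connected, and its triangles form an annulus between the induced cycles $C$ and $C'=s_1s_2s_3s_4$. Put $\Phi=F\cup W$. Label each vertex of $\Phi$ by itself, the edges of $W$ as *inner*, and the other edges as *outer*. We allow one further vertex label $*$.

**The graph $B$.** A *signing* of a labelled graph $G$ assigns elements of $\mathbb Z_2$ to its inner edges so that

- every triangle of inner edges has sum $0$;
- $h(C)$ has sum $1$ for every homomorphism $h:\Phi\to G$.

Once the signs are included in the edge labels, these conditions forbid finitely many connected labelled graphs. Apply Lemma 6 and erase the signs in the resulting graph. We obtain a graph $B$ such that a labelled graph in $\mathcal K$ maps to $B$ exactly when it has a signing.

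**The graph $A$.** Let $Y$ be the graph of the second barycentric subdivision of the presentation complex of $\Gamma$. This subdivision is the order complex of a poset, so its 2-cells are exactly the triangles of $Y$. The loop $J$ becomes an induced 4-cycle, which we identify with $C'$. Label the other vertices of $Y$ by $*$ and all its edges as inner. Put $A=\Phi\cup Y$.

Filling all triangles of $W\cup Y$ gives the presentation complex with an annulus attached along $C'$. The fundamental group is still $\Gamma$, and $C$ represents $J$. Base points and orientations do not matter here, since $J$ is central and $J^2=1$.

We show that $(A;B)$ has a separator exactly when $J=1$.

**From $J=1$ to a separator.** By van Kampen's lemma, $C'$ bounds a triangulated disc with a map to $Y$ that fixes $C'$ and sends edges to edges and triangles to triangles. Attach this disc to $\Phi$, label it by its image, and merge parallel edges. The resulting graph maps to $A$ and lies in $\mathcal K$ by (F2).

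In a signing, summing over the triangles of $W$ and of the disc would give sum $0$ on $C$. The inclusion of $\Phi$ requires sum $1$. So there is no signing, and the graph is a separator.

**From a separator to $J=1$.** Let $G\in\mathcal K$ map to $A$ and have no signing. We define *cells*, each with a *body* and a *rim*. Every inner triangle is a cell, and is its own body and rim. Every homomorphism $h:\Phi\to G$ is injective and gives a *special* cell with body $h(W)$ and rim $h(C)$. Since $G$ maps to $A$, no rim has an inner chord.

The linear system that defines signings is inconsistent. Hence there is a set $Z$ of cells whose rims sum to zero modulo 2 and which has an odd number of special cells. Choose $Z$ so that the union $U$ of its bodies has the fewest vertices, and subject to this, so that $|Z|$ is least. Then distinct cells of $Z$ have distinct rims.

We first show that $U$ is 4-connected. It has at least eight vertices. Suppose that a set $S$ of at most three vertices separates the rest of $U$ into nonempty parts $V_1,V_2$. Each body is a triangle or is 4-connected, so it lies in $V_1\cup S$ or in $V_2\cup S$. Partition $Z$ into $Z_1,Z_2$ accordingly.

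The two parts have the same rim sum. This sum is thus a set of inner edges within $S$ with all degrees even, so it is empty or a triangle. In the second case, replace each $Z_i$ by its symmetric difference with that triangle cell. Both parts now have rim sum zero and use fewer vertices than $Z$. One of them has an odd number of special cells, which contradicts minimality.

Next let $h$ give a special cell of $Z$. All vertices of $U$ map into $W\cup Y$, so $U$ meets $h(F)$ only in $h(C)$. By (F1), the graph $U$ has no disjoint paths from $h(t_1)$ to $h(t_3)$ and from $h(t_2)$ to $h(t_4)$. Jung's theorem shows that $U$ is planar.

No rim of $Z$ separates $U$. For triangles this follows from 4-connectivity. If a special rim left two components, each would be adjacent to all four of its vertices, which would give the two forbidden paths. So in a plane embedding of $U$, every rim bounds a face.

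The dual graph is connected, so a nonempty set of faces whose boundaries sum to zero contains every face. The cells of $Z$ therefore correspond bijectively to the faces of $U$.

In a connected plane graph, the outer boundary is homotopic to a product of conjugates of the other face boundaries, each used once. Map this relation to $\Gamma$. Each triangle contributes $1$ and each special rim contributes $J$. An odd power of $J$ is thus trivial, and so $J=1$. ∎

## B Full Proofs for Section 4

*Proof of Proposition 11.* (1) Take a depth-first search forest, whose depth is at most a constant $d$. Let $t$ be given by Proposition 2 for boundary length $d$. View each $C_v$, together with the proper ancestors of $v$ as its boundary, as a boundaried graph. Mark $v$ if at least $t$ children of its parent give the same type as $v$.

By Proposition 2 and induction from the leaves, replication preserves the type of every subtree. It therefore preserves membership in $\mathcal K$. Each vertex has fewer than $t^2$ unmarked children, so the blocks have bounded size.

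(2) By the characterisation through elimination orderings, a graph has treewidth at most $w$ exactly when it has an elimination forest with $|N_v|\le w$ for all $v$. Mark every non-root vertex of such a forest. Each replication inherits a forest with the same property.

(3) Elimination forests of long paths have unbounded depth. If their blocks are bounded, the number of marked vertices on a root path is unbounded. At a marked vertex, the third replication has three disjoint connected copies of the replicated subtree, all adjacent to one copy of the parent.

Three disjoint connected subgraphs of pathwidth at least $p$ with a common outside neighbour force pathwidth at least $p+1$. So the replications have unbounded pathwidth, contrary to Proposition 1.

(4) The root of an elimination forest of a cycle has only one child. So in a long cycle with bounded blocks, some marked $v$ has at least two proper ancestors. Then $C_v$ is a path with $|N_v|=2$, and (1) in Section 4.1 gives every $K_{2,j}$ as a minor of a replication. ∎

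*Proof of Lemma 14.* Since $\mathcal K$ is not tame, there is an $F\in\mathcal K$ such that every marked forest of $F$ with all replications in $\mathcal K$ has a block of at least $r$ vertices. The graph $F$ has finitely many marked forests, and each replication is a subgraph of the next. Hence there is an $m\ge2$ such that
$$\text{every marked forest of $F$ whose $m$-th replication lies in $\mathcal K$ has a block of size at least $r$.}\tag{2}$$

Let $G$ and $\pi$ be given. Colour $G$ by a colouring $\chi$ from Proposition 3 with $p=|V(F)|$.

**Arranging sections in forests.** For a map $f$ from $V(F)$ to the colours, let $G_f$ be the subgraph induced by the vertices $x$ with $\chi(x)=f(\pi(x))$. It uses at most $p$ colours. Repeatedly removing a uniquely coloured vertex from each component gives an elimination forest $T_f$ of $G_f$. The vertices on a root path of $T_f$ have distinct colours, so they lie over distinct vertices of $F$.

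Let $T$ be an elimination tree of a component $F'$ of $F$. Call a section of $F'$ *$(f,T)$-compatible* if its image lies in $G_f$ and it maps $T$-ancestors to $T_f$-ancestors.

Every section $h$ is compatible with some pair. Choose $f$ extending $\chi\circ h$. Every connected subgraph of $G_f$ has a vertex that is a $T_f$-ancestor of all its vertices. Take the preimage of this vertex for $h(F')$ as the root of $T$, delete it, and recurse on the components. Fix one such pair for each section.

For a pair $(f,T)$, let $W$ be the union of the images of all compatible sections. Let $x\in W$ lie over $u$, and let $u'$ be a $T$-ancestor of $u$. Then $x$ has a unique $T_f$-ancestor over $u'$, and it equals $h(u')$ for every compatible section $h$ through $x$. Taking $u'$ to be the parent of $u$ defines a parent of $x$. This makes $W$ a rooted forest. For $x,x'\in W$ we have
$$xx'\in E(G)\iff \pi(x)\pi(x')\in E(F)\text{ and $x,x'$ are comparable in }W.\tag{3}$$

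For the implication from right to left, comparable vertices lie on a common section. For the converse, $\pi(x)$ and $\pi(x')$ are adjacent, so we may assume that $\pi(x')$ is a $T$-ancestor of $\pi(x)$. Let $x''$ be the $W$-ancestor of $x$ over $\pi(x')$. The adjacent vertices $x,x'$ are comparable in $T_f$, so $x'$ and $x''$ lie on one root path of $T_f$. They lie over the same vertex of $F$, and hence are equal.

**Making multiplicities uniform.** Define the *kind* of $x\in W$ from the leaves upwards. It consists of $\pi(x)$ and, for each kind, the number of children of $x$ of that kind, capped at $m$.

Give a non-root vertex the *index* $0$ if its parent has at least $m$ children of its kind. Otherwise number the children of that kind $1,2,\dots$, and use these numbers as indices. Roots get index $1$.

The *shape* of a section $h$ consists of its pair $(f,T)$ and the kind and index of every $h(u)$. The number of possible shapes is bounded independently of $G$ and $\pi$. Let $q$ be such a bound.

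Let $\sigma$ be the shape of a section $h$. Let $V_\sigma$ consist of the $x\in W$ such that $x$ and all its $W$-ancestors have the kinds and indices prescribed by $\sigma$. It contains the image of every section of shape $\sigma$. Mark a vertex of $T$ if its index in $\sigma$ is $0$.

Suppose that $x\in V_\sigma$ lies over $u$, and that $u'$ is a child of $u$. The vertex $x$ has the same kind as $h(u)$. Therefore $x$ has at least $m$ children in $V_\sigma$ over $u'$ if $u'$ is marked, and exactly one if $u'$ is not marked. Starting at the image of the root of $T$, select $m$ children or one child accordingly at every step. By (3), the selected vertices span the $m$-th replication of $F'$ for this marked tree.

**Choosing the tests.** Suppose that every component of $F$ has a section whose marked tree has only blocks of size less than $r$. The corresponding replications lie over different components, so they are disjoint. Their union is a subgraph of $G$ and thus lies in $\mathcal K$. This contradicts (2).

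Hence there is a component $F'$ for which every occurring shape $\sigma$ has a block of size at least $r$. Let $v$ be the top vertex of this block, put $C=C_v$, and let $Y$ consist of $r$ vertices of the block. Number the occurring shapes. If $\sigma$ is the $i$-th, put $V_{(i,C,Y)}=V_\sigma$. Give all other tests the empty set. Then (a) holds.

By (3), adjacent vertices of $V_\sigma\cap\pi^{-1}(C)$ have the same $W$-ancestor over $v$. So all vertices of a component share that ancestor. For $y\in Y$, the path in $T$ from $v$ to $y$ has no marked vertex after $v$. The ancestor therefore has exactly one descendant in $V_\sigma$ over $y$. This proves (b). ∎
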